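\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ran}{\R_{\mathrm{an}}}
\newcommand{\Rae}{\R_{\mathrm{an},\exp}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\title{Definable Neural Networks That Sample Have Finite Sample Complexity, Even in Total Variation}
\author{Claude}
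\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios, Cousins, S\'aez de Oc\'ariz Borde, Kim and Brugiapaglia proved that a fixed deterministic feedforward network has finite sample complexity whenever its gates are definable in an o-minimal structure. We extend their theorem to networks that may also sample. A sampling gate draws from an unnormalized density, definable in $\Rae$, that depends on the parameters and on earlier layers. The risks of these networks involve nested ratios of integrals, which need not be definable in the structure of the gates. We show that $O(\eps^{-2})$ examples still give uniform convergence, with unbounded parameters and no continuity assumption. We then strengthen the conclusion: $O(\eps^{-2}\ln(1/\eps))$ examples suffice to learn the whole conditional law of the output in total variation, even when it is singular. The results cover energy-based layers, posterior sampling, generators, variational autoencoders and diffusion samplers of fixed size. The main tool is that integrals of non-negative functions definable in $\Rae$ are definable up to a bounded factor, uniformly in all parameters.
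\end{abstract}

\section{Introduction}

Many networks in use do not compute a function of their input. A generator turns noise into an image. A diffusion model injects new noise at every step. An energy-based layer, a Bayesian posterior or a softmax policy over continuous actions draws from a density known only up to normalization.

Kratsios et al.~\cite[Theorems 3.1 and 3.2]{source} gave one guarantee for all fixed \emph{deterministic} feedforward architectures with o-minimal gates. Their proof uses the fact that a composition of definable maps is definable. Once a gate samples, the risk involves integration as well as composition, and this step fails. The Gaussian distribution function and the Gamma function are both integrals of functions definable in $\Rae$, and neither is definable there~\cite{DMM97}.

\begin{center}
\fbox{\emph{Does finite sample complexity survive when the gates of a network may sample?}}
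\end{center}

We show that it does. The deterministic gates may be definable in any o-minimal structure, as in~\cite{source}. We add sampling gates whose unnormalized densities are definable in $\Rae$. For every bounded definable loss, the empirical risk converges uniformly over the unbounded parameter space at the optimal rate $N^{-1/2}$ (Theorem~\ref{thm:risk}). Both main theorems of~\cite{source} are the case with no sampling gate.

A generative model is rarely judged by one loss fixed in advance. Our second result is that the same networks can be learned in total variation (Theorem~\ref{thm:tv}). This controls all bounded Borel statistics of the output at once, whether or not they are definable.

\paragraph{Takeaways.}
Learnability does not require the risk to be definable. It is enough that the risk be determined, to accuracy $\gamma$, by polynomially many (in $1/\gamma$) instances of one definable relation. We show that this weaker property survives normalization. Thus intractable partition functions and singular output laws do not by themselves prevent learning from finitely many examples.

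\section{Background and Preliminaries}

Definable families in o-minimal structures have finite VC dimension~\cite{Las}. Explicit bounds are known for Pfaffian networks~\cite{KM}, and recent work treats transformers~\cite{YSL,Doo}. These results concern deterministic computation.

Three lines of work are closest to ours. First, learnability is preserved by averaging against a \emph{fixed} probability measure~\cite{BY,AB}, and volumes of definable subsets of the unit cube have definable \emph{additive} approximations~\cite{KMvol}. Averaging already gives Theorem~\ref{thm:risk} when all sampling gates have fixed laws. It does not handle normalization: a partition function may be arbitrarily small or large, so its \emph{relative} error matters. Second, parametric integrals of globally subanalytic functions are definable in $\Rae$~\cite{CLR,CM}. That theorem does not cover integrands $e^{-E}$ with unbounded energy $E$, and we know of no o-minimal structure containing all their integrals. Third, the minimum-distance method learns a family of distributions when the sets comparing two of its densities form a VC class~\cite{Yat,DL}. Sample compression gives an alternative for families such as Gaussian mixtures~\cite{Ash}. For a network with latent noise, the densities are integrals over fibers, and there may be no common dominating measure. We construct approximate comparison sets for this situation.

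\subsection{Notation and Terminology}

We write $\Omega_k=(0,1)^k$, and $I_A$ for the indicator of $A$. For probability measures, $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ over Borel sets $E$. The total variation norm of a signed measure is $\|\mu\|$. The section of $T\subseteq\R^n\times\R^m$ at $x$ is $T^x$. Hausdorff measure of dimension $r$ is $\mathcal H^r$.

\subsection{Background in Mathematical Logic: O-Minimality}

All structures expand the real field, and definability allows real parameters. A structure is \emph{o-minimal} if its definable subsets of $\R$ are finite unions of points and intervals. The structures $\R_{\exp}$, $\Ran$ and $\Rae$ are generated by the exponential, by the restricted analytic functions, and by both. All three are o-minimal. Appendix~\ref{app:back} states the facts we use about them.

\subsection{Definable Stochastic Neural Networks}

\begin{definition}[Stochastic Network]\label{def:net}
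A \emph{stochastic network} with input $x\in\R^n$ and parameter $\theta\in\R^P$ is a finite directed acyclic graph whose input nodes carry the coordinates of $x$. The other nodes are evaluated in topological order. Write $a_v$ for the states of the parents of $v$ together with $\theta$. Each such node is of one of two kinds.
\begin{enumerate}
\item[(i)] A \emph{deterministic gate} has state $g_v(a_v)$.
\item[(ii)] A \emph{sampling gate} has a function $h_v\ge0$. Given all earlier states, it draws its state from the density
\[
\xi\longmapsto h_v(a_v,\xi)\Big/\int_{\R^{k_v}}h_v(a_v,\zeta)\,d\zeta .
\]
If the integral is $0$ or $\infty$, it draws uniformly from $\Omega_{k_v}$.
\end{enumerate}
The state of the last node is the output $f_\theta(x)\in\R^m$. Its law is $Q_{x,\theta}$.
\end{definition}

\paragraph{The Key Insight: Definable Importance Sampling.}
An exact sampler for $h_v$ need not be definable. There is, however, a definable sampler whose importance weights are bounded above and below, uniformly in all parameters.

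\begin{proposition}[Definable Densities Have Definable Importance Samplers]\label{prop:key}
Let $\cS_0$ be a reduct of $\Rae$ that expands $\R_{\exp}$, and let $h:\R^d\times\R^k\to[0,\infty)$ be definable in $\cS_0$. Then $A=\{a:0<\int h(a,\xi)\,d\xi<\infty\}$ is definable in $\cS_0$. Moreover, there are $C\ge1$ and $\cS_0$-definable maps
\[
Z:A\to(0,\infty),\qquad \tau:A\times\Omega_k\to\R^k,\qquad w:A\times\Omega_k\to[1/C,C]
\]
such that, for every $a\in A$ and every Borel function $\psi\ge0$,
\begin{equation}\label{eq:key}
\int_{\R^k}\psi(\xi)\,h(a,\xi)\,d\xi=Z(a)\int_{\Omega_k}\psi(\tau(a,u))\,w(a,u)\,du .
\end{equation}
\end{proposition}

Taking $\psi=1$ shows that the partition function is within a factor $C$ of the definable function $Z$. This leads to our only assumption.

\begin{assumption}[Definable Gates]\label{ass}
All the maps $g_v$ and $h_v$ are definable in an o-minimal structure $\cS$. The functions $h_v$ are also definable in $\Rae$.
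\end{assumption}

Without sampling gates, this is the assumption of~\cite{source}. Uniform noise, given by $h_v=I_{\Omega_{k_v}}$, is allowed for every $\cS$. So is any $\cS$-definable transformation of it.

\section{Main Statistical Guarantees}

In both theorems $C$ is a universal constant. The constant $K$ depends only on the architecture and, in the first theorem, on the loss.

\begin{theorem}[Uniform Convergence: Classification and Regression]\label{thm:risk}
Suppose Assumption~\ref{ass} holds, and let $\ell:\R^m\times\R^m\to[0,1]$ be definable in $\cS$. Put
\[
L_\theta(x,y)=\int\ell(z,y)\,Q_{x,\theta}(dz).
\]
There is $K>0$ with the following property. Let $\PP$ be a Borel probability measure on $\R^n\times\R^m$, let $(X_i,Y_i)_{i=1}^N$ be i.i.d.\ with law $\PP$, and let $\eps>0$ and $0<\delta\le1$. If
\[
N\ge C\,\frac{K+\ln(1/\delta)}{\eps^2},
\]
then, with probability at least $1-\delta$,
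\[
\sup_{\theta\in\R^P}\Big|\E_{(X,Y)\sim\PP}\,L_\theta(X,Y)-\frac1N\sum_{i=1}^NL_\theta(X_i,Y_i)\Big|\le\eps .
\]
\end{theorem}

The $0$--$1$ loss of a thresholded output is definable, so classification is included. The dependence on $\eps$ and $\delta$ is optimal, since it is already needed to estimate the bias of a coin. The regression bound of~\cite{source} has an additional factor $\ln^2(K/\eps)$. For deterministic networks its removal is classical~\cite{Dud,VW}; the new content here is the class of networks.

For the second result, let $\PP_\theta$ be the law of $(X,f_\theta(X))$, where $X$ follows the first marginal of $\PP$.

\begin{theorem}[Learning the Output Law in Total Variation]\label{thm:tv}
Suppose Assumption~\ref{ass} holds. There is $K>0$ with the following property. Let $0<\eps<1/2$, $0<\delta\le1$ and
\[
N\ge C\,\frac{K\ln(1/\eps)+\ln(1/\delta)}{\eps^2}.
\]
Then there is a Borel map from samples of size $N$ to parameters $\hat\theta\in\R^P$ such that, for every Borel probability measure $\PP$ on $\R^n\times\R^m$, with probability at least $1-\delta$ over an i.i.d.\ sample from $\PP$,
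\[
\TV(\PP,\PP_{\hat\theta})\le3\inf_{\theta\in\R^P}\TV(\PP,\PP_\theta)+\eps .
\]
\end{theorem}

The noise may have higher dimension than the output. The laws $Q_{x,\theta}$ may have parts of several dimensions, on supports that move with $x$ and $\theta$.

\begin{remark}[Finite Pseudo-Dimension Is Not Enough]
Theorem~\ref{thm:tv} does not follow from a shattering bound for the map from noise to output. For $q\ge2$ and $s\in\{0,1\}^q$, let $\bar s$ be the integer with binary digits $s$, put $\omega=q4^q$, and define
\[
g_{q,s}(u)=3q+\big(\lfloor\omega u\rfloor+2\bar s+s_{\lceil qu\rceil}/2\big)/\omega,\qquad u\in(0,1).
\]
These functions are pointwise ordered, so their pseudo-dimension is one. For uniform $u$, deleting the term $2\bar s$ changes the output law by at most $2^{1-q}$. After this deletion, an observation reveals one bit of $s$, and the distance between two laws is the fraction of bits on which they differ. Learning to a small constant error therefore takes $\Omega(q)$ observations, and $q$ is arbitrary.
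\end{remark}

\paragraph{Intuition of Proofs.}
To integrate $h$ in one variable, we iterate $F\mapsto hF/F'$, whose fixed points are primitives of $h$. If no iterate yields an approximate primitive, the iterates have infinitely many independent orders of magnitude. The valuation inequality rules this out, and compactness makes the conclusion uniform in the parameters. This proves Proposition~\ref{prop:key}. Every normalizing constant then becomes an average of a function bounded above and below, and Theorem~\ref{thm:risk} follows by counting.

For Theorem~\ref{thm:tv}, we show that the fibers of a definable map are nearly parallel on most small balls of noise. On such a ball the noise along the fibers can be discarded. What remains has a definable density, and comparing these densities gives a small class of nearly optimal tests.

\paragraph{Scope and Limitations.}
As in~\cite{source}, the architecture is fixed, $K$ is not explicit, and no efficient algorithm is claimed. We do not prove Proposition~\ref{prop:key} for densities in an arbitrary o-minimal structure. Discontinuous gates may be applied to samples, but we do not treat a hard threshold applied to an exact expectation. We do not know whether the logarithm in Theorem~\ref{thm:tv} is needed.

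\section{From Theory to Practice: Stochastic Architectures}

\subsection{Building Blocks}

Affine layers, normalization, pooling, softmax attention and most common activations are definable in $\Rae$~\cite[Section 4]{source}. Call a fixed network built from these \emph{standard}. The following are admissible sampling gates.
\begin{enumerate}
\item[(i)] Uniform, Gaussian, Gamma and Beta variables, with all their parameters computed by earlier layers. Categorical variables and dropout masks come from thresholding uniform ones.
\item[(ii)] Energy-based layers $h=e^{-E_\theta(z,\xi)}$, where $E$ is a standard network. The temperature may be a trainable parameter.
\item[(iii)] Posterior sampling, where $h$ is a prior density times a likelihood, both definable in $\Rae$. One example is the exact posterior of a variational autoencoder with Gaussian prior and a standard Gaussian decoder.
\end{enumerate}
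Hence both theorems apply to generators, hierarchical variational autoencoders, energy-based models and diffusion samplers with a fixed number of steps, when these are built from standard networks.

\subsection{How to Apply the Results: Averaged Predictions and Likelihoods}

The method also covers deterministic quantities obtained by integrating out the noise.

\begin{corollary}[Averaged Predictions]\label{cor:mean}
In Theorem~\ref{thm:risk}, suppose that all outputs lie in a fixed compact box, and that $\ell(\cdot,y)$ is Lipschitz on this box uniformly in $y$. Then the conclusion also holds for $L_\theta(x,y)=\ell(\E f_\theta(x),y)$.
\end{corollary}

This includes posterior class probabilities. It also includes attention over a continuum, $\int Ve^{s}\,d\xi\big/\int e^{s}\,d\xi$, with bounded values $V$ and unrestricted scores $s$ computed by standard networks.

\begin{corollary}[Exact Marginal Likelihoods]\label{cor:lik}
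Let $h>0$ be definable in $\Rae$, and put
\[
p_\theta(y\mid x)=\int h(x,y,\xi,\theta)\,d\xi\Big/\iint h(x,y',\xi,\theta)\,d\xi\,dy' .
\]
Let $\Theta$ be the set of parameters for which both integrals are finite for all $x$ and $y$. Then the conclusion of Theorem~\ref{thm:risk} holds, uniformly over $\Theta$, for the loss $-\ln p_\theta(y\mid x)$ clipped to a fixed bounded interval and rescaled to $[0,1]$.
\end{corollary}

\section{Conclusion}

The guarantee of~\cite{source} extends from deterministic networks to networks that sample and normalize, with no loss in the rate. For these networks it can also be strengthened from one definable loss to total variation. Neither result requires the integrals involved to lie in an o-minimal structure.

\subsection{Future Work}

The only special property of $\Rae$ that we use is the finite-rank statement in Step~1 of Lemma~\ref{lem:asym}. Proving it for Pfaffian closures would admit more densities. It would also be useful to bound $K$ in terms of the size of the network, and to decide whether exact comparisons of partition functions have finite VC dimension.

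\appendix

\section{Additional Background}\label{app:back}

\subsection{Mathematical Logic}

We use the basic theory of o-minimal structures freely~\cite{vdD}: monotonicity, $C^1$ cell decomposition, uniform finiteness and definable choice. In particular, a definable set with empty interior is null, and the definable closure of a tuple is an elementary substructure.

In an ordered field, write $y\preceq z$ if $|y|\le j|z|$ for some $j\in\mathbb N$. Write $y\asymp z$ if $y\preceq z\preceq y$, and $y\prec z$ if $z\preceq y$ fails. For a real closed field $M$, the group $\Gamma(M)=M^\times/\!\asymp$ is a vector space over $\mathbb Q$.

\begin{enumerate}
\item[(F1)] Every o-minimal expansion of the real field has an o-minimal expansion that defines $\exp$~\cite{Spe}.
\item[(F2)] Every function definable in $\Rae$ is given piecewise by finitely many compositions of $\exp$, $\ln$ and $\Ran$-definable functions~\cite[Corollary 4.7]{DMM}.
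\item[(F3)] \emph{Wilkie's valuation inequality}~\cite[Section 5]{vdD97}. Let $M\subseteq M'$ be models of the theory of $\Ran$, where $M'$ is the definable closure of $M$ and $r$ further elements. Then $\dim_{\mathbb Q}\Gamma(M')/\Gamma(M)\le r$.
\end{enumerate}

\subsection{Learning Theory}

\begin{enumerate}
\item[(F4)] Let $D$ be definable in an o-minimal structure. There is $c_1$ such that, for all $q\ge1$ and $b_1,\dots,b_q$, the vector $(I_D(b_i,\theta))_{i\le q}$ takes at most $(2q)^{c_1}$ values as $\theta$ varies. This follows from~\cite{Las} and the Sauer--Shelah lemma.
\item[(F5)] Let $R(z,\theta)\in[0,1]$ be Borel. Suppose that, for every finitely supported probability measure $\nu$, each $s$-separated subset of $\{R(\cdot,\theta)\}_\theta$ in $L^2(\nu)$ has at most $S(s)$ elements. Then, with probability at least $1-\delta$, all empirical means over $N$ i.i.d.\ points are within
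\[
\frac{C}{\sqrt N}\Big(1+\int_0^1\sqrt{\ln S(s)}\,ds+\sqrt{\ln(1/\delta)}\Big)
\]
of their expectations, with $C$ universal. This is Dudley's entropy bound~\cite[Section 2.14]{VW} combined with the bounded-differences inequality. The supremum involved is universally measurable.
\end{enumerate}

\section{Proofs}

By (F1) we may assume that $\cS$ defines $\exp$.

\subsection{Proof of the Key Insight}

Let $M^*$ be an elementary extension of $\Rae$, let $M$ be an elementary substructure of $M^*$, and let $t\in M^*\setminus M$. Every $M$-definable property of $t$ holds on an open interval around $t$ with endpoints in $M\cup\{\pm\infty\}$. Hence the field
\[
L=\{g(t):g\text{ is an $M$-definable function}\}
\]
carries the derivation $g(t)\mapsto g'(t)$. For $z\ne0$ put $z^\dagger=z'/z$. Given $h\in L^\times$, define, for as long as the denominators are non-zero,
\begin{equation}\label{eq:iter}
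F_0=h,\qquad F_{j+1}=h/F_j^\dagger .
\end{equation}
The \emph{candidates} for $h$ are $t$, the elements $F_j$, and the elements $\ln|F_j|$.

The next lemma adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank~\cite{Ros}; see also~\cite{ADH}. We need it at every cut over every model, because this is what gives uniformity in the parameters.

\begin{lemma}[Asymptotic Integration at a Cut]\label{lem:asym}
For every $h\in L^\times$ there are a candidate $g$ and $\mu\in M$ with $h\asymp\mu g'$.
\end{lemma}

\begin{proof}
\emph{Step 1: finite rank.} We find a real closed field $M'$ with $M\subseteq M'\subseteq L$ that contains $h$, is closed under the derivation, and has $\dim_{\mathbb Q}\Gamma(M')/\Gamma(M)<\infty$.

By (F2) there are $e_1,\dots,e_r\in L$ with the following properties, where $M_i$ denotes the $\Ran$-definable closure of $M\cup\{t,e_1,\dots,e_i\}$. Each $e_i$ is the exponential or the logarithm of an element of $M_{i-1}$, and $h\in M_r$. After omitting redundant elements we have $e_i\notin M_{i-1}$, so $t,e_1,\dots,e_r$ are independent over $M$ for this closure.

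By cell decomposition, each element of $M_i$ is then $\varphi(t,e_1,\dots,e_i)$, with $\varphi$ an $\Ran$-definable function over $M$ that is $C^1$ near this point. If $M_{i-1}$ is closed under the derivation, then $e_i'$ is $y'e_i$ or $y'/y$ for some $y\in M_{i-1}$, and so lies in $M_i$. The chain rule and induction show that each $M_i$ is closed under the derivation. Take $M'=M_r$ and apply (F3).

\emph{Step 2: comparing derivatives.} Call $z\in L^\times$ \emph{fresh} if $z\not\asymp\mu$ for every $\mu\in M$. A fresh element has $z'\neq0$, since otherwise it would lie in $M$. We claim that
\begin{equation}\label{eq:small}
z\text{ fresh and }u\preceq1\quad\Longrightarrow\quad u'\prec z^\dagger .
\end{equation}
Suppose not. Then for some $j\in\mathbb N$ the inequalities $|u|\le j$ and $0<|z^\dagger|\le j|u'|$ hold on an $M$-definable interval around $t$. We may assume that $u$ and $z$ are $C^1$ there. Pick $t_0\in M$ in this interval. Cauchy's mean value theorem gives
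\[
\big|\ln|z(t)|-\ln|z(t_0)|\big|\le j\,|u(t)-u(t_0)|\le2j^2 .
\]
Thus $z\asymp z(t_0)\in M$, a contradiction.

Now let $y,z$ be fresh with $z^\dagger\preceq y^\dagger$. Apply \eqref{eq:small} to $u=z^\dagger/y^\dagger$ and divide by $u$. This gives
\begin{equation}\label{eq:ratio}
(z^\dagger/y^\dagger)^\dagger\prec y^\dagger .
\end{equation}

\emph{Step 3: the iteration.} Suppose that no candidate works. Then $F_0=h$ is fresh, because $g=t$ fails. If $F_j$ is fresh, then $F_{j+1}$ is defined, and it is fresh because $g=\ln|F_j|$ fails. So all the $F_j$ are defined and fresh, and they lie in $M'$.

For $j\ge1$ we have $F_{j+1}/F_j=F_{j-1}^\dagger/F_j^\dagger$. If $F_{j-1}^\dagger\preceq F_j^\dagger$, then \eqref{eq:ratio} gives $F_{j+1}^\dagger-F_j^\dagger\prec F_j^\dagger$. In that case
\[
F_{j+1}'=F_{j+1}F_{j+1}^\dagger\asymp F_{j+1}F_j^\dagger=h,
\]
and the candidate $F_{j+1}$ works. Therefore $F_0^\dagger\succ F_1^\dagger\succ F_2^\dagger\succ\cdots$.

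By Step~1 there is a finite relation $\prod_jF_j^{n_j}=\mu u$, with integers $n_j$ not all zero, $\mu\in M^\times$ and $u\asymp1$. Let $i$ be the least index with $n_i\ne0$. Then $u'\asymp u^\dagger=\sum_jn_jF_j^\dagger\asymp F_i^\dagger$, which contradicts \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\emph{The case $k=1$.} Reading the derivation in \eqref{eq:iter} as $\partial_t$ makes the candidates partial $\cS_0$-definable functions of $(a,t)$. Consider all sets of the two forms
\[
\{(a,t):t=\mu(a)\},\qquad
\{(a,t):h(a,t)/j\le\mu(a)\,\partial_tg(a,t)\le j\,h(a,t)\},
\]
where $\mu$ is definable in $\Rae$, $g$ is a candidate and $j\ge1$ is an integer.

Every point $(a,t)$ of an elementary extension lies in one of these sets. Indeed, let $M$ be the definable closure of $a$. If $t\in M$, the point lies in a set of the first form. If $h(a,t)=0$, take $\mu=0$ and $g=t$. Otherwise apply Lemma~\ref{lem:asym}, changing the sign of $\mu$ if necessary. By compactness, finitely many of the sets cover $\R^{d+1}$.

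Uniform finiteness now gives an integer $C$ and a finite list of candidates with the following property. For each $a$ one can remove $C$ points from $\R$ so that, on each remaining interval, some listed $g(a,\cdot)$ is $C^1$ and some real number $\mu$ satisfies
\[
h/C\le\mu\,\partial_tg\le Ch .
\]
This property is first-order in $\cS_0$. By definable choice, the points, the candidates and the numbers $\mu$ can be chosen $\cS_0$-definably in $a$.

Let $G(a,t)$ be the resulting function $\mu\,\partial_tg$, set to zero at the removed points. Its primitive $H(a,t)=\int_{-\infty}^tG(a,s)\,ds\in[0,\infty]$ is a sum of boundedly many increments of the functions $\mu g$, with one-sided limits at endpoints. Hence $H$ is definable, and so is $Z(a)=H(a,\infty)$. Since $G$ and $h$ agree up to a factor $C$ almost everywhere, $A=\{0<Z<\infty\}$. For $a\in A$ put
\[
\tau(a,u)=\min\{t:H(a,t)\ge uZ(a)\}.
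\]
This map sends the uniform law to the density $G/Z$. Let $w(a,u)$ be the value of $h/G$ at $(a,\tau(a,u))$ if $G$ is positive there, and $1$ otherwise. Then \eqref{eq:key} holds.

\emph{The case $k>1$.} We treat one coordinate at a time, as in Rosenblatt's transformation~\cite{Rbl}. Write $\xi=(\xi',t)$ and apply the first case with parameters $(a,\xi')$, obtaining $A_1,Z_1,\tau_1,w_1$. Off $A_1$, set $Z_1=0$, $\tau_1=0$ and $w_1=1$.

The set of $(a,\xi')$ where $\int h\,dt=0$ is definable, since this means that $\{t:h>0\}$ is finite. So the set where $\int h\,dt=\infty$ is definable too. If its fiber over $a$ has interior, then $a\notin A$. Otherwise that fiber is null, and
\[
\int\psi\,h\,d\xi=\int_{\R^{k-1}}Z_1(a,\xi')\int_0^1\psi\big(\xi',\tau_1(a,\xi',u)\big)\,w_1(a,\xi',u)\,du\,d\xi' .
\]
For such $a$ we have $a\in A$ exactly when $0<\int Z_1\,d\xi'<\infty$. Apply the induction hypothesis to $Z_1$, compose the two samplers and multiply the two weights.
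\end{proof}

\subsection{Proof of Uniform Convergence}

From now on, definable means definable in $\cS$.

\begin{definition}[Codable Function]
Let $B\ge1$. A bounded Borel function $R:\R^d\to\R$ is \emph{codable with budget $B$}, by a definable set $D$ and an exponent $c$, if the following holds. For every $0<\gamma\le1/2$ there are $b_1,\dots,b_q$, with $1\le q\le(B/\gamma)^c$, such that
\[
I_D(a,b_i)=I_D(a',b_i)\text{ for all }i\quad\Longrightarrow\quad|R(a)-R(a')|\le\gamma .
\]
The bits $I_D(a,b_i)$ form the \emph{$\gamma$-code} of $R$ at $a$. If no budget is mentioned, it is $1$.
\end{definition}

Finitely many definable sets can be merged into one by adding an index to $b$. Constant factors in the accuracy or in the code length can be absorbed into $c$, since $B/\gamma\ge2$.

\begin{lemma}[Closure Properties]\label{lem:closure}
The following operations preserve codability with budget $B$. The new set and exponent depend only on the old ones, on bounds for the functions, and on the definable maps involved. They do not depend on $B$.
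\begin{enumerate}
\item[(i)] Precomposition with a definable map.
\item[(ii)] Forming $\varphi(a,R_1(a),\dots,R_r(a))$. Here $(R_1,\dots,R_r)$ takes values in a compact box $Y$, and $\varphi:\R^d\times Y\to\R$ is bounded, definable, and Lipschitz in its second argument uniformly in $a$. For $r=0$, this says that bounded definable functions are codable.
\item[(iii)] Passing from $R(a,u)$ to $\int_0^1R(a,u)\,du$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), substitute the map into $D$.

For (ii), take the $\gamma$-codes of the $R_i$. Add the truth values of $\varphi(a,y)>s$, where $y$ runs through a $\gamma$-net of $Y$ and $s$ runs through a $\gamma$-grid covering the range of $\varphi$. These bits determine the composite up to $O(\gamma)$.

For (iii), take a $\gamma$-code of $R$, of length $q$. For fixed $a$, each bit changes $O(1)$ times as $u$ varies, by uniform finiteness. Split $(0,1)$ into $\lceil q/\gamma\rceil$ equal intervals. The code is constant on all but $O(q)$ of them. So the midpoint Riemann sum is within $O(\gamma)$ of the integral, for every $a$. The codes at the midpoints determine this sum up to $\gamma$, and they have $q\lceil q/\gamma\rceil$ bits in total.
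\end{proof}

\begin{lemma}[Codability Implies Uniform Convergence]\label{lem:uc}
Let $R(z,\theta)\in[0,1]$ be codable with budget $B$, by $D$ and $c$. There is $K=K(D,c)$ such that, if $N\ge C(K\ln(2B)+\ln(1/\delta))/\eps^2$, then with probability at least $1-\delta$ the empirical mean of every $R(\cdot,\theta)$ is within $\eps$ of its expectation.
\end{lemma}

\begin{proof}
We use Dudley's extraction argument~\cite{Dud}. Suppose that $S\ge3$ of the functions $R(\cdot,\theta)$ are $2\gamma$-separated in $L^2(\nu)$. Any two of them differ by more than $\gamma$ on a set of $\nu$-measure at least $3\gamma^2$. Draw $j=\lceil\gamma^{-2}\ln S\rceil$ points from $\nu$. They all miss such a set with probability at most $S^{-3}$. Hence some choice of $j$ points meets the set of every pair.

For this choice, the $S$ parameters give different lists of $\gamma$-codes at the $j$ points. By (F4),
\[
S\le\big(4\gamma^{-2}(B/\gamma)^c\ln S\big)^{c_1}.
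\]
Thus $\ln S\le K_0\ln(B/\gamma)$, with $K_0$ depending only on $D$ and $c$. Now apply (F5).
\end{proof}

\begin{lemma}[Normal Form]\label{lem:normal}
Under Assumption~\ref{ass}, write $a=(x,\theta)$. There are $k\ge1$, a definable map $g(a,u)$ and a codable function $W(a,u)\ge0$, both defined for all $u\in\R^k$, with the following property. For each $a$, the function $W(a,\cdot)$ restricts to a probability density on $\Omega_k$, and $Q_a$ is the image of this density under $g(a,\cdot)$.
\end{lemma}

\begin{proof}
Add an unused sampling gate if there is none. For each sampling gate $v$, apply Proposition~\ref{prop:key} in the structure generated by $\exp$ and $h_v$. This is a reduct of both $\cS$ and $\Rae$. Wherever $\tau_v$ and $w_v$ are undefined, put $\tau_v(a_v,u_v)=u_v$ and $w_v=1$. Let
\[
\bar w_v(a_v)=\int_{\Omega_{k_v}}w_v(a_v,u_v)\,du_v .
\]
By \eqref{eq:key}, the gate can be simulated by drawing $u_v\in\Omega_{k_v}$ from the density $w_v/\bar w_v$ and returning $\tau_v(a_v,u_v)$. This includes the degenerate case of Definition~\ref{def:net}.

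After these substitutions, every state is a definable function of $a$ and $u=(u_v)_v$. Let $g$ be the output. Each $a_v$ depends only on $a$ and on earlier blocks of $u$, so the joint density of $u$ is
\[
W(a,u)=\prod_v\frac{w_v(a_v,u_v)}{\bar w_v(a_v)} .
\]
All numerators and denominators lie in a fixed compact subinterval of $(0,\infty)$. Lemma~\ref{lem:closure} shows that $W$ is codable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Lemma~\ref{lem:normal}, $L_\theta(x,y)=\int_{\Omega_k}\ell(g(x,\theta,u),y)\,W(x,\theta,u)\,du$. This is codable by Lemma~\ref{lem:closure}. Apply Lemma~\ref{lem:uc} with $B=1$.
\end{proof}

\subsection{Proof of Learnability in Total Variation}

\begin{lemma}[Neighborhoods of Definable Sets]\label{lem:tube}
For the members $E\subseteq[0,1]^k$ of a definable family, and $0<s\le1$, we have $\vol(E+[-s,s]^k)\le\vol(E)+O(s)$ uniformly.
\end{lemma}

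\begin{proof}
Thicken $E$ one coordinate at a time. The intermediate sets lie in $[-1,2]^k$ and form a definable family, with $s$ as a further parameter. They therefore meet each axis-parallel line in $O(1)$ points and intervals. By Fubini's theorem, each step adds volume $O(s)$.
\end{proof}

\begin{lemma}[Discarding Noise Along the Fibers]\label{lem:local}
Let $g$ be $C^1$ on the open ball of radius $3\rho$ about $b\in\R^k$. Let $\Pi(u)$ be the orthogonal projection onto $(\ker Dg(u))^\perp$, and put $\Pi_0=\Pi(b)$. Suppose that $\Pi$ is $\Lambda$-Lipschitz on this ball in operator norm, and that $\eta=\Lambda\rho\le1/8$. Let $U$ be uniform on the open ball of radius $\rho$ about $0$.

Then the laws of $g(b+U)$ and $g(b+\Pi_0U)$ are at total variation distance $O_k(\eta)$. Moreover, $g$ restricts to an immersion on the disc $\{b+\Pi_0s:|s|<\rho\}$.
\end{lemma}

\begin{proof}
For $|s|<\rho$, put $v_s=s-\Pi_0s$ and solve
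\[
\dot y_s=v_s-\Pi(y_s)v_s,\qquad y_s(0)=b+\Pi_0s .
\]
The speed is less than $\rho$, so $y_s(t)$ stays within $2\rho$ of $b$ for $0\le t\le1$. The velocity lies in $\ker Dg$, so $g(y_s(1))=g(b+\Pi_0s)$.

Let $e_s(t)=y_s(t)-b-\Pi_0s-tv_s$. Then $e_s(0)=0$ and $\dot e_s=(\Pi_0-\Pi(y_s))v_s$. Since $|y_s-y_{s'}|\le|e_s-e_{s'}|+|s-s'|$, we get
\[
|\dot e_s-\dot e_{s'}|\le\eta|y_s-y_{s'}|+2\eta|v_s-v_{s'}|\le\eta|e_s-e_{s'}|+3\eta|s-s'| .
\]
Integrating and taking the supremum over $t$ gives $|e_s(1)-e_{s'}(1)|\le4\eta|s-s'|$. Also $e_0=0$.

Thus $\Psi(s)=y_s(1)-b=s+e_s(1)$ maps the ball of radius $\rho$ into the ball of radius $(1+4\eta)\rho$, and its inverse is $(1-4\eta)^{-1}$-Lipschitz. The density of $\Psi(U)$ is therefore supported on the larger ball, and is at most $(1-4\eta)^{-k}$ times the maximal density of $U$. Hence the laws of $\Psi(U)$ and $U$ are at distance at most
\[
\Big(\frac{1+4\eta}{1-4\eta}\Big)^k-1=O_k(\eta).
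\]
Since $g(b+\Psi(U))=g(b+\Pi_0U)$, the first claim follows.

If $u$ is in the disc and $e\ne0$ is in the range of $\Pi_0$, then $|\Pi(u)e|\ge(1-\eta)|e|>0$. So $Dg(u)e\ne0$.
\end{proof}

\begin{lemma}[A Small Class of Nearly Optimal Tests]\label{lem:tests}
Under Assumption~\ref{ass}, for every $0<\eps<1/2$ there is a definable family of sets $T_{\theta,\theta'}\subseteq\R^n\times\R^m$ such that, for all $x,\theta,\theta'$,
\begin{equation}\label{eq:test}
Q_{x,\theta}(T_{\theta,\theta'}^x)-Q_{x,\theta'}(T_{\theta,\theta'}^x)\ge\TV(Q_{x,\theta},Q_{x,\theta'})-\eps .
\end{equation}
The indicator of $T_{\theta,\theta'}$, as a function of $(x,y,\theta,\theta')$, is codable with budget $1/\eps$, by a set and an exponent that do not depend on $\eps$.
\end{lemma}

\begin{proof}
Take $g,W,k$ from Lemma~\ref{lem:normal}. Implied constants depend only on the network. It is enough to prove \eqref{eq:test} with error $O(\eps)$ and then rescale $\eps$.

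\emph{Step 1: most balls are good.} Let $\Pi_a(u)$ be the projection of Lemma~\ref{lem:local} for $g(a,\cdot)$, set to zero where $g(a,\cdot)$ is not differentiable. It is definable in $(a,u)$. Its entries lie in $[-1,1]$, and along each axis-parallel line they are piecewise monotone with $O(1)$ pieces. Hence $\int_{\Omega_k}\|D\Pi_a\|=O(1)$, uniformly in $a$.

Let $E_a\subseteq[0,1]^k$ consist of the boundary of the cube, the points near which $g(a,\cdot)$ or $\Pi_a$ is not $C^1$, and the points where $\|D\Pi_a\|>1/\eps$. The first two parts are null, so $\vol(E_a)=O(\eps)$ by Markov's inequality. These sets form one definable family in $(a,\eps)$.

Fix an $\eps$-code of $W$, of length $q\le\eps^{-O(1)}$. For fixed $a$, each bit defines a set of points $u$. The boundaries of these $q$ sets are null and belong to a fixed definable family. Let $E_a^+$ be the union of $E_a$ with the parts of these boundaries in $[0,1]^k$. Put $\rho=\eps^2/(8q)$. Applying Lemma~\ref{lem:tube} to each of the $q+1$ parts shows that the $4\rho$-neighborhood of $E_a^+$ has volume $O(\eps+q\rho)=O(\eps)$.

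Divide the unit cube into $J\le\eps^{-O(1)}$ equal cubes of diameter at most $\eps\rho$, with centers $u_1,\dots,u_J$. Call $j$ \emph{good for $a$} if the open ball of radius $3\rho$ about $u_j$ misses $E_a^+$. The cube of any other index lies in the neighborhood above. So all but $O(\eps J)$ indices are good.

\emph{Step 2: a finite mixture.} Let $\beta_j$ be the uniform law on the ball of radius $\rho$ about $u_j$. Moving the center of such a ball by at most $\eps\rho$ changes its law by $O(\eps)$. Hence $J^{-1}\sum_j\beta_j$ is within $O(\eps)$ of the uniform law on $\Omega_k$ convolved with that of the ball. This convolution is within $O(\rho)$ of the uniform law on $\Omega_k$.

If $j$ is good, the code of $W(a,\cdot)$ is constant on the ball of $\beta_j$. So there is a bounded number $\omega_j(a)\ge0$, depending only on the code at $(a,u_j)$, that is within $\eps$ of $W(a,\cdot)$ on this ball. Multiply the preceding approximation by the bounded function $W(a,\cdot)$ and drop the indices that are not good. We obtain
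\[
\Big\|W(a,u)I_{\Omega_k}(u)\,du-\frac1J\sum_{j\text{ good}}\omega_j(a)\beta_j\Big\|=O(\eps).
\]
Let $\nu_{a,j}$ be the law of $g(a,u_j+\Pi_a(u_j)U)$. Push forward by $g(a,\cdot)$ and apply Lemma~\ref{lem:local} with $\Lambda=1/\eps$, so that $\eta\le\eps/8$. This gives
\begin{equation}\label{eq:mix}
\Big\|Q_a-\frac1J\sum_{j\text{ good}}\omega_j(a)\nu_{a,j}\Big\|=O(\eps).
\end{equation}

\emph{Step 3: the components have definable densities.} Let $j$ be good, and let $r$ be the rank of $\Pi_a(u_j)$. On its $r$-dimensional disc, $\Pi_a(u_j)U$ has density $c_{k,r}\rho^{-k}(\rho^2-|s|^2)^{(k-r)/2}$. The map $s\mapsto g(a,u_j+s)$ is an immersion on this disc; write $\operatorname{Jac}(s)>0$ for its $r$-dimensional Jacobian. By the area formula, $\nu_{a,j}$ has the following density with respect to $\mathcal H^r$:
\[
p_{a,j}(y)=\sum_{s:\;g(a,u_j+s)=y}\frac{c_{k,r}\,\rho^{-k}(\rho^2-|s|^2)^{(k-r)/2}}{\operatorname{Jac}(s)},
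\]
where $s$ ranges over the disc. For $r=0$ this describes a point mass.

The fibers of an immersion are discrete, so by uniform finiteness the sum has $O(1)$ terms. Hence $p_{a,j}(y)$ is the value of one definable function at $(a,u_j,\rho,y)$; we set that function to zero where the map is not an immersion. The set $\{p_{a,j}>0\}$ is an immersed image of an $r$-dimensional disc. It is $\sigma$-finite for $\mathcal H^r$ and null for $\mathcal H^{r'}$ when $r'>r$.

\emph{Step 4: comparing two mixtures.} Let $a=(x,\theta)$ and $a'=(x,\theta')$. Index their good components by disjoint sets $\mathcal I$ and $\mathcal I'$, and write $\omega_i,r_i,p_i$ for the weights, ranks and densities. At a point $y$ where some $p_i$ is positive, let $r(y)$ be the least rank $r_i$ with $p_i(y)>0$. Put
\[
\bar p_i(y)=\begin{cases}p_i(y)&\text{if }r_i=r(y),\\0&\text{otherwise,}\end{cases}
\qquad\quad
\lambda=\sum_r\mathcal H^r\big|_{\{y\,:\,r(y)=r\}} .
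\]
The set $\{y:r(y)<r_i\}$ is $\mathcal H^{r_i}$-null, and $p_i$ vanishes where $r(y)>r_i$. So the $i$th component has density $\bar p_i$ with respect to $\lambda$.

Let $p^*=\max_i\bar p_i$ and $n_i=\lfloor J\bar p_i/(\eps p^*)\rfloor$, and set all $n_i=0$ where every $p_i$ vanishes. Replace each $\bar p_i$ by $n_i\eps p^*/J$. This changes the density of either mixture in \eqref{eq:mix} by
\[
O(\eps p^*/J)\le O(\eps/J)\sum_i\bar p_i ,
\]
whose $\lambda$-integral is $O(\eps)$ because there are at most $2J$ components. So the two rounded measures are within $O(\eps)$ of $Q_a$ and $Q_{a'}$. Their difference is maximized by the section at $x$ of
\[
T_{\theta,\theta'}=\Big\{(x,y):\sum_{i\in\mathcal I}\omega_in_i(y)>\sum_{i\in\mathcal I'}\omega_in_i(y)\Big\}.
\]
This proves \eqref{eq:test} with error $O(\eps)$.

\emph{Step 5: the code.} Membership in $T_{\theta,\theta'}$ is determined by the following data for $a$ and $a'$:
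\begin{enumerate}
\item[(i)] whether each ball of Step~1 meets each of the $q+1$ exceptional sets;
\item[(ii)] the codes of $W$ and the ranks at the points $u_j$;
\item[(iii)] the truth values of $p_i(y)>0$ and of $p_i(y)\ge s\,p_{i'}(y)$, where $s=1$ or $s\in[0,1]$ is a multiple of $\eps/J$, and $i,i'$ range over all $2J$ indices.
\end{enumerate}
These are $\eps^{-O(1)}$ instances of finitely many definable relations. The relations do not depend on $\eps$, which enters only through their parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We apply Yatracos' minimum-distance argument~\cite{Yat,DL} to the class $\mathcal T$ of sets from Lemma~\ref{lem:tests}. Put $\Delta(\mu,\mu')=\sup_{T\in\mathcal T}|\mu(T)-\mu'(T)|$, so that $\Delta\le\TV$. For any Borel set $E$, bound $\TV(Q_{x,\theta},Q_{x,\theta'})$ from below by $Q_{x,\theta}(E^x)-Q_{x,\theta'}(E^x)$ in \eqref{eq:test} and integrate over $x$. This gives
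\begin{equation}\label{eq:sep}
\TV(\PP_\theta,\PP_{\theta'})\le\Delta(\PP_\theta,\PP_{\theta'})+\eps .
\end{equation}

Identify $T\in\mathcal T$ with its pair of parameters. By Lemmas~\ref{lem:closure} and~\ref{lem:tests}, both $I_T(x,y)$ and
\[
R(x;\theta,T)=Q_{x,\theta}(T^x)=\int_{\Omega_k}I_T\big(x,g(x,\theta,u)\big)\,W(x,\theta,u)\,du
\]
are codable with budget $1/\eps$, by sets and exponents independent of $\eps$. For $N$ as in the theorem, Lemma~\ref{lem:uc} shows that, with probability at least $1-\delta$, their empirical means are within $\eps$ of $\PP(T)$ and $\PP_\theta(T)$ for all $\theta$ and $T$.

Let $\tilde R$ be a function of the $\eps$-code of $R$ with $|\tilde R-R|\le\eps$. Choose $\hat\theta$ to minimize
\[
\Delta_N(\theta)=\sup_{T\in\mathcal T}\Big|\frac1N\sum_{i=1}^N\big(I_T(X_i,Y_i)-\tilde R(X_i;\theta,T)\big)\Big| .
\]
This function is definable in $\theta$ and the sample, and it takes finitely many values. So a minimizer exists, and definable choice selects one in a Borel way.

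On the event above, $|\Delta_N(\theta)-\Delta(\PP,\PP_\theta)|\le3\eps$ for all $\theta$. Hence $\Delta(\PP,\PP_{\hat\theta})\le\Delta(\PP,\PP_\theta)+6\eps$. By \eqref{eq:sep} and the triangle inequality, for every $\theta$,
\[
\TV(\PP,\PP_{\hat\theta})\le\TV(\PP,\PP_\theta)+\Delta(\PP_\theta,\PP)+\Delta(\PP,\PP_{\hat\theta})+\eps\le3\TV(\PP,\PP_\theta)+7\eps .
\]
Replace $\eps$ by $\eps/7$.
\end{proof}

\subsection{Proofs for Averaged Predictions and Likelihoods}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Clip $g$ to the box, which does not change the output law. Each coordinate of $\E f_\theta(x)=\int_{\Omega_k}gW\,du$ is then codable by Lemma~\ref{lem:closure}. By part (ii) of that lemma, so is $\ell(\E f_\theta(x),y)$. Apply Lemma~\ref{lem:uc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lik}]
Work in $\Rae$. By Proposition~\ref{prop:key} and Lemma~\ref{lem:closure}, the numerator and denominator of $p_\theta$ equal $Z_1\bar w_1$ and $Z_2\bar w_2$ for $\theta\in\Theta$. Here each $Z_i$ is positive and definable, and each $\bar w_i$ is codable with values in a compact subinterval of $(0,\infty)$; we extend these functions by $1$ where they are undefined. Therefore
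\[
-\ln p_\theta(y\mid x)=\ln(Z_2/Z_1)+\ln\bar w_2-\ln\bar w_1 .
\]
After clipping, the right side is a bounded definable function of $(x,y,\theta,\bar w_1,\bar w_2)$ that is uniformly Lipschitz in its last two arguments. Lemmas~\ref{lem:closure}(ii) and~\ref{lem:uc} complete the proof.
\end{proof}

\end{document}
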